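# Single item lot-sizing with ordered capacities and costs: a dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many special cases of capacitated single item lot-sizing are defined by comparisons alone: they prescribe how the capacities, the set-up costs and the unit costs (storage included) of different periods are ordered, and they leave the demands free. We classify all such cases that are closed under deleting periods.

The answer depends on one configuration, which we call a ladder. If the ladders in a class have bounded length, one can construct in polynomial time a mixed integer formulation whose linear programming relaxation solves the problem for all costs with a given ordering. Otherwise the problem is NP-hard on that class. If the costs also vary along arbitrarily long ladders, such formulations require size $2^{\Omega(\sqrt n)}$ for some $n$-period instances, with no complexity assumption.

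In particular, a linear program of size $O(n^6)$ solves lot-sizing with any capacity sequence whenever a larger capacity never comes with a higher set-up or unit cost. For positive set-up costs, we also determine which classes remain polynomial under arbitrary backlogging penalties.

**Keywords:** lot-sizing, varying capacities, compact reformulation, complexity dichotomy, mixed integer programming

## 1 Introduction

Lot-sizing with time-dependent capacities is NP-hard, but it can become easy when the data are suitably ordered. Bitran and Yanasse [3] showed that this happens when capacities never fall and set-up and unit costs never rise. Pochet and Wolsey [15] found a compact linear program that solves this case. They remarked that very few problems with varying capacities offer any hope of a good formulation.

This paper determines all such problems among those defined by order conditions. An *ordinal class* is any condition on the relative order of the capacities, of the set-up costs and of the unit costs that survives the deletion of periods. We prove the following.

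i) An ordinal class whose ladders (Definition 1) have bounded length is solved by a compact linear program. The program is built in polynomial time and depends on the costs only through their order.

ii) Every other ordinal class is NP-hard. When the costs vary along arbitrarily long ladders, compact linear programs do not exist at all.

iii) The easy classes include the one in which larger capacities are never more expensive, whatever their order in time.

iv) With positive set-up costs, a second dichotomy holds under backlogging. The class studied in [15] is then on the hard side.

The closest earlier classification is that of Bitran and Yanasse [3], who let each data sequence be zero, constant, monotone or general. Their polynomial cases are $NI/G/NI/ND$, $NI/G/NI/C$, $C/Z/C/G$ and $ND/Z/ND/NI$, together with the constant capacity case of Florian and Klein [6]. All five are contained in iii). Faster algorithms for the first appear in [4, 10], and formulations for the first and the last in [15] and [14]. The general problem is NP-hard by [3, 7].

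With constant unit costs, lot-sizing is equivalent to minimizing the weighted number of late jobs on one machine. That problem is polynomial for equal weights (Moore [13]), for weights ordered oppositely to the processing times (Lawler [11]), and for a fixed number of distinct weights or processing times (Hermelin et al. [9]). Our proof shows that these mechanisms account for every easy ordinal class. After polynomially many guesses, the horizon splits into a bounded number of intervals, and one of the mechanisms applies in each.

Other polynomial cases rest on arithmetic properties of the capacities, such as divisibility in Akbalik and Rapine [1] or small additive dimension in Mehiri, Absi and Suzanne [12]. These are not order conditions, and our classification does not cover them.

**Outline.** Section 2 gives the definitions and states the results. Section 3 builds a formulation from quantities $\delta$ that generalize those of [15]. Section 4 describes the instances without long ladders, and Section 5 shows that the formulation solves them. Section 6 proves the lower bounds, Section 7 treats backlogging, and Section 8 concludes.

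## 2 Formulations and Results

### 2.1 The Basic MIP Formulation

There are $n\ge 2$ periods. Period $t$ has an integer demand $D_t\ge0$, an integer capacity $C_t>0$, a set-up cost $q_t\ge0$ and a unit cost $p_t$. Storage costs are absorbed in the usual way: unit production costs $p'_t$ and holding costs $h'_t$ give $p_t=p'_t+\sum_{u\ge t}h'_u$.

We write $D_{kt}=\sum_{u=k}^tD_u$, and similarly $x_{kt}$. For a set $W$ of periods, $C(W)=\sum_{t\in W}C_t$. To avoid double subscripts we also write $C(t),p(t),q(t)$. Problem $LS\text{-}C$ is

$$
\begin{aligned}
\min\ & \textstyle\sum_{t=1}^n (p_tx_t+q_ty_t)\\
& s_t:=x_{1t}-D_{1t}\ge0 \quad (1\le t<n),\qquad s_n:=x_{1n}-D_{1n}=0,\\
& 0\le x_t\le C_ty_t,\quad y_t\in\{0,1\}\quad (1\le t\le n).
\end{aligned}\tag{1}
$$

The set $X$ of feasible plans $(x,y)$ is assumed non-empty. We put $s_0=0$ and $N=\{t:q_t>0\}$.

### 2.2 Ordinal Classes

The *pattern* $\pi$ of an instance records $n$, the set $N$, and the signs of $C_u-C_v$, $p_u-p_v$ and $q_u-q_v$ for all $u<v$. An *ordinal class* $\mathcal C$ is a set of patterns that is closed under deleting periods. Problem $LS\text{-}C(\mathcal C)$ consists of all instances with pattern in $\mathcal C$ and arbitrary demands.

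Let $K(\pi)$ be the polyhedral cone of cost vectors $(p,q)$ that satisfy the cost conditions of $\pi$, with strict inequalities made weak. A linear program in $(x,y)$ and auxiliary variables is *exact on a cone $K$* if its projection contains $X$ and its optimal value equals that of (1) for every $(p,q)\in K$. Adding such a program to (1) gives a valid mixed integer formulation with no integrality gap on $K$. The formulation of [15] is exact on the cone where $p$ and $q$ are non-increasing.

### 2.3 Ladders and the Dichotomy

Two periods *conflict* if one of them has a strictly larger capacity and also a strictly larger value of $p$ or of $q$. Period $u$ *dominates* period $v$ if

$$u<v,\qquad C_u\ge C_v,\qquad p_u\le p_v,\qquad q_u\le q_v .$$

Of two conflicting periods, neither dominates the other.

**Definition 1.** A *ladder of length $m$* is a sequence of pairs $(a_1,b_1),\dots,(a_m,b_m)$ of periods in $N$, called *rungs*, such that

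- (L1) the two periods of each rung conflict, and both precede both periods of the next rung;

and, for all $i<j$,

- (L2) $a_i$ does not dominate $a_j$, and $b_i$ does not dominate $b_j$;
- (L3) $C(a_i)\ne C(a_j)$ or $C(b_i)\ne C(b_j)$;
- (L4) $q(a_i)\ne q(a_j)$, or $q(b_i)\ne q(b_j)$, or $p$ is not constant on $\{a_i,b_i,a_j,b_j\}$.

The sequences $(a_i)$ and $(b_i)$ are its *rails*. The ladder is *strong* if, for all $i<j$, the cost pair $(p,q)$ differs between $a_i$ and $a_j$ or between $b_i$ and $b_j$.

The main result consists of the next two theorems.

**Theorem 1.** *Let $m\ge2$, and suppose that $\pi$ has no ladder of length $m$. Then $LS\text{-}C$ has a linear program of size $n^{O(m^{16})}$ that is exact on $K(\pi)$. For fixed $m$, it can be constructed from $C$, $D$ and $\pi$ in polynomial time, and an optimal plan can be read from any of its optimal solutions.*

**Theorem 2.** *Let $\mathcal C$ be an ordinal class.*

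*i) If $\mathcal C$ contains arbitrarily long ladders, then $LS\text{-}C(\mathcal C)$ is NP-hard.*

*ii) If $\mathcal C$ contains arbitrarily long strong ladders, then for infinitely many $n$ there is an $n$-period instance with pattern $\pi\in\mathcal C$ for which every linear program exact on $K(\pi)$ has $2^{\Omega(\sqrt n)}$ inequalities.*

Thus, unless P = NP, an ordinal class is polynomial exactly when its ladders have bounded length. Without conflicts the formulation is much smaller.

**Theorem 3.** *For any capacities and demands, one can construct in polynomial time a linear program of size $O(n^6)$ that is exact on*

$$K_C=\{(p,q):\ q\ge0,\ \text{and}\ p_u\ge p_v,\ q_u\ge q_v\ \text{whenever}\ C_u<C_v\}.$$

**Example 1.** Theorem 1 applies to each of the following classes, for fixed $k$.

a) There are at most $k$ distinct capacities. By (L3), ladders have length at most $k^2$.

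b) The unit cost is constant and there are at most $k$ distinct set-up costs. By (L4), the same bound holds.

c) Both $p$ and $q$ are non-increasing, and the capacity falls at most $k$ times. Every rung straddles a fall, so ladders have length at most $k$. Capacities with a single fall are proposed for study in the conclusion of [15].

d) The horizon consists of $k$ consecutive blocks, each conflict-free or of one of the kinds above, with no relation between different blocks.

**Example 2.** Let $p$ be constant. In odd periods, the capacity is fixed and the positive set-up cost falls strictly over time. In even periods, the capacity is larger and grows strictly, and the set-up cost is higher and fixed.

Each subsequence alone belongs to the class of [15]. Together they form a strong ladder, so Theorem 2 applies. If instead the even capacities or the odd set-up costs are held constant, Example 1 shows that the problem is polynomial.

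For *backlogging*, drop the constraints $s_t\ge0$ from (1) and add penalties $\rho_t\max(-s_t,0)$, with arbitrary $\rho_t\ge0$. Call a set of periods *spread* if their capacities are distinct and none dominates another.

**Theorem 4.** *Let $\mathcal C$ be an ordinal class in which all set-up costs are positive. With backlogging, $LS\text{-}C(\mathcal C)$ is polynomial if the spread sets in $\mathcal C$ have bounded size, and NP-hard otherwise.*

## 3 The δ's and the Extended Formulation

The $\delta$'s of [15] encode how much initial stock is needed with a given number of set-ups. We use the same idea, but count set-ups in several groups and let the free quantity be produced in any period.

A *profile* $P$ consists of periods $k\le f\le l$, a partition of $[k,l]\setminus\{f\}$ into groups $G_1,\dots,G_r$, and a vector $\mu\in\{0,\dots,n\}^r$. The *count* of a set $W\subseteq[k,l]\setminus\{f\}$ is the vector $(|W\cap G_j|)_{j=1}^r$.

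Think of producing a full lot in each period of $W$ and an amount $\xi$ in period $f$. We call $W$ *$\xi$-feasible up to $t$* if

$$C(W\cap[k,u])+\xi\,\mathbf 1_{\{u\ge f\}}\ \ge\ D_{ku}\qquad\text{for }k\le u\le t. \tag{2}$$

When $t=l$ we simply say $\xi$-feasible. Let $g_t(\xi,\nu)$ be the largest value of $C(W)$ over the sets $W\subseteq[k,t]\setminus\{f\}$ of count $\nu$ that are $\xi$-feasible up to $t$. It is $-\infty$ if there is no such set.

These values satisfy a recursion on count vectors, of the kind used in [9]. Start with $g_{k-1}(\xi,0)=0$ and all other values $-\infty$. For $t\in G_j$, with $\mathbf e_j$ the $j$th unit vector, put

$$g_t(\xi,\nu)=\max\{g_{t-1}(\xi,\nu),\ C_t+g_{t-1}(\xi,\nu-\mathbf e_j)\},\tag{3}$$

and put $g_f=g_{f-1}$. After each step, replace by $-\infty$ any value that violates (2) for $u=t$.

Since $g_l$ is non-decreasing in $\xi$, binary search finds

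$$\delta_P=\min\{\xi\in\{0,\dots,C_f\}:\ g_l(\xi,\mu)>-\infty\}.$$

The profile is *tight* if $\delta_P$ exists and $\delta_P+g_l(\delta_P,\mu)=D_{kl}$.

**Example 3.** Let $C=(10,30,20,40)$, $D=(5,10,15,30)$ and $[k,l]=[1,4]$, with one group and $\mu=2$. For $f=4$ we get $\delta_P=20$ with $W=\{1,2\}$, and the profile is tight. For $f=2$ we get $\delta_P=20$ with $W=\{1,4\}$. The total is then $70>60$, so this profile is not tight.

Given a list of profiles, we build an acyclic network, starting from nodes $0,\dots,n$. For each tight profile, add a copy of the states $(t,\nu)$ with $g_t(\delta_P,\nu)>-\infty$, and of the transitions between them that attain the value in the recursion. Identify state $(k-1,0)$ with node $k-1$, and state $(l,\mu)$ with node $l$.

A transition in period $t\ne f$ sets $(x_t,y_t)$ to $(0,0)$ or $(C_t,1)$. A transition in period $f$ sets $x_f=\delta_P$, with $y_f=1$ exactly when $\delta_P>0$. Each profile contributes $O((n+1)^{r+1})$ arcs, and each path from $0$ to $n$ defines a plan in $X$.

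Let $Q$ be the convex hull of these plans. As in Eppen and Martin [5], $Q$ is a linear image of the polytope of unit flows from $0$ to $n$.

**Lemma 1.** *Let $0\le\xi\le C_f$, and let $W$ be a $\xi$-feasible set of count $\mu$ with $C(W)=g_l(\xi,\mu)$ and $\xi+C(W)=D_{kl}$. Then $\xi=\delta_P$, the profile is tight, and $W$ corresponds to a path from $k-1$ to $l$.*

*Proof.* Note that $\xi$ is an integer. Suppose that a set $W'$ of count $\mu$ is $\xi'$-feasible for some $\xi'<\xi$. Then it is also $\xi$-feasible, so $\xi'+C(W')<\xi+C(W)=D_{kl}$. This contradicts (2). Hence $\xi=\delta_P$ and $P$ is tight.

Each prefix $W\cap[k,t]$ attains $g_t$ for its own count. Otherwise, replacing it by a maximizer would preserve (2) and increase $C(W)$. So all the transitions of $W$ are in the network. □

The polytope $Q$ omits many feasible plans. The following standard use of duality restores them.

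**Lemma 2.** *Let $K=\{c:Ac\ge0\}$, and suppose that $\min_Q c=\min_X c$ for all $c\in K$. Then*

$$R=\{z+A^{\top}\lambda:\ z\in Q,\ \lambda\ge0\}$$

*is exact on $K$. In an optimal solution over $R$, the point $z$ is optimal over $Q$.*

*Proof.* For $c\in K$ we have $c^{\top}A^{\top}\lambda\ge0$. This gives $\min_Rc=\min_Qc$ and the last statement.

Suppose that a point $z'\in X$ lies outside $R$. Then $c^{\top}z'<\min_Rc$ for some $c$. As $c$ is bounded below on $R$, we have $Ac\ge0$. Hence $c^{\top}z'<\min_Xc$, which is impossible. □

It remains to find a short list of profiles for which $Q$ contains an optimal plan.

## 4 Properties of Patterns without Long Ladders

Fix $N'\subseteq N$. A set $S\subseteq N'$ is *closed* if it contains every period of $N'$ that dominates one of its members.

A partition of $N'$ is *tame for $S$* if it has the following form. It consists of a group $F_1\subseteq S$, a group $F_0$ disjoint from $S$, and further *active* groups; empty groups are allowed. Moreover, the horizon can be cut into intervals so that each active group lies in one interval, and each interval satisfies one of these conditions:

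- (T1) it has at most one active group, and that group contains no conflict;
- (T2) $C$ is constant on each of its active groups;
- (T3) $q$ is constant on each of its active groups, and $p$ is constant on their union.

**Proposition 1.** *Suppose that $\pi$ has no ladder of length $m\ge2$. From $\pi$ and $N'$ one can list, in time $n^{O(m^{16})}$, partitions of $N'$ with $O(m^{15})$ groups each, such that every closed set $S$ has a tame partition in the list.*

The rest of the section proves this proposition. All periods considered belong to $N'$.

### Colours and bands

There is no set of $2m$ periods on which $C$ and $q$ increase strictly together. Any two such periods would conflict, so sorting them by time and pairing neighbours would give a ladder of length $m$. The same holds for $C$ and $p$.

Give each period its height in each of these two strict partial orders, and call the pair of heights its *colour*. There are at most $\kappa=4m^2$ colours, and periods of the same colour do not conflict.

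Fix a closed set $S$. For a colour class $A$ and an interval $I$, define

$$\mathrm{lo}(A,I)=\min\{C_t:t\in A\cap I\cap S\},\qquad \mathrm{hi}(A,I)=\max\{C_t:t\in (A\cap I)\setminus S\},$$

with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The periods of $A\cap I$ with capacity above $\mathrm{hi}$ are in $S$, and those with capacity below $\mathrm{lo}$ are not. The remaining ones form the *band*

$$B(A,I)=\{t\in A\cap I:\ \mathrm{lo}(A,I)\le C_t\le \mathrm{hi}(A,I)\}.$$

A non-empty band contains a period in $S$ of capacity $\mathrm{lo}$, and a period outside $S$ of capacity $\mathrm{hi}$. It is *flat* if $\mathrm{lo}=\mathrm{hi}$, and *steep* otherwise. If $I$ precedes $I'$, then

$$\mathrm{hi}(A,I)\le \mathrm{lo}(A,I'),\tag{4}$$

since otherwise a period outside $S$ would dominate a period in $S$.

A band $B$ is *simple* if there is a set $T$ of fewer than $m$ periods such that

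- $B\cap S$ is the set of periods of $B$ that dominate a member of $T$, or
- $B\setminus S$ is the set of periods of $B$ that are dominated by a member of $T$.

Empty bands are simple. Since $S$ is closed, the definition immediately gives the following.

**Lemma 3.** *Let $B$ be a non-simple band and let $|T|<m$. If $T\subseteq S$, some period of $B\cap S$ dominates no member of $T$. If $T\cap S=\emptyset$, some period of $B\setminus S$ is dominated by no member of $T$.*

### Wild intervals

Let $U(I)$ be the union of the non-simple bands of $I$. We call $I$ *wild* if all three of the following hold:

- (W1) $U(I)$ contains two conflicting periods;
- (W2) some non-simple band of $I$ is steep;
- (W3) $U(I)$ contains two periods with different $p$, or two periods of one colour with different $q$.

**Lemma 4.** *There are fewer than $M=\kappa^5(4m+3)(12m+1)m$ pairwise disjoint wild intervals.*

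*Proof.* Suppose that there are $M$. For each, record the colours $A_1,A_2$ of a pair as in (W1), the colour $A_3$ of a band as in (W2), and the colours $A_4,A_5$ of a pair as in (W3). Keep $(4m+3)(12m+1)m$ intervals with the same record, listed in time order. In all of them, the bands of these five colours are non-simple.

**Claim 1.** *None of the five colours has flat bands with one common capacity in $4m+2$ of the intervals.*

*Proof of Claim 1.* Suppose that colour $A$ does, with capacity $\gamma$. The bands of $A_3$ are steep, so by (4) at most two of their ranges $[\mathrm{lo},\mathrm{hi}]$ contain $\gamma$. Hence among these intervals there are $J_1,\dots,J_{2m}$ whose $A_3$-ranges all lie below $\gamma$, or all lie above it.

Suppose that they lie below. By Lemma 3, choose $a_i\in B(A,J_{2i-1})\setminus S$ for $i=1,\dots,m$ in turn, each dominated by no earlier choice. Choose any $b_i\in B(A_3,J_{2i})\cap S$.

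Suppose that they lie above. Choose $a_i\in B(A,J_{2i})\cap S$ for $i=m,\dots,1$ in turn, each dominating none of those already chosen. Choose any $b_i\in B(A_3,J_{2i-1})\setminus S$.

In both cases, the earlier period of each pair has the larger capacity and lies outside $S$, while the later one lies in $S$. The earlier one cannot dominate the later one, so they conflict.

The capacities $C(b_i)$ increase strictly by (4), because a steep band of $A_3$ lies between any two of the $b_i$. This gives (L3), and (L2) for the $b_i$. The $a_i$ satisfy (L2) by construction. As they have equal capacities, their cost pairs are then distinct, which gives (L4). We have a ladder of length $m$, a contradiction. □

Now keep only every $(4m+3)$rd interval, which leaves $(12m+1)m$ of them. By (4) and Claim 1, each of the five colours has the following property on the remaining intervals:

- (R) every period in a later band has a strictly larger capacity, and hence no larger costs, than every period in an earlier band.

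We use two consequences of (R). First, a sequence that takes its periods from successively later bands of one colour satisfies the requirements of (L2) and (L3) on a rail. Second, if two periods in bands of one colour have the same cost pair, then so does every period in the bands of that colour between them.

Take a conflicting pair with colours $A_1,A_2$ from the bands of every $(12m+1)$st interval. These $m$ pairs satisfy (L1)–(L3), so (L4) fails for two of them. It follows that there are $12m$ intervals in which all periods of the $A_1$-bands have one cost pair $(p_0,q_0)$.

Call a band *plain* if $q$ is constant on it and $p=p_0$ on it. By (W3), the bands of $A_4$ and $A_5$ are never both plain in the same interval. So for one colour $H\in\{A_4,A_5\}$, the band is not plain in $6m$ of these $12m$ intervals. Split them into $m$ successive batches of six.

**Claim 2.** *Within the first five intervals $J_1,\dots,J_5$ of a batch, a period of an $A_1$-band conflicts with a period of an $H$-band.*

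*Proof of Claim 2.* If not, the argument for (4) also applies across the two colours, and gives

$$\mathrm{hi}(A_1,J_2)\le \mathrm{lo}(H,J_3),\qquad \mathrm{hi}(H,J_3)\le \mathrm{lo}(A_1,J_4).$$

By (R), the capacity of each $t\in B(H,J_3)$ is then strictly above those in $B(A_1,J_1)$ and strictly below those in $B(A_1,J_5)$. With no conflicts, this forces $(p_t,q_t)=(p_0,q_0)$. So $B(H,J_3)$ is plain, a contradiction. □

Take such a pair $(a_i,b_i)$ from each batch, with $b_i$ in the $H$-band. These pairs satisfy (L1)–(L3). If (L4) failed for some $i<j$, then $b_i$ and $b_j$ would have the same set-up cost and unit cost $p_0$. The $H$-band of the sixth interval of batch $i$ lies between them, so it would be plain. Hence (L4) holds, and we again have a ladder of length $m$. □

*Proof of Proposition 1.* Scan the horizon from the left, repeatedly removing the shortest wild initial interval, until there is none. Split the last period off each removed interval. Single periods have only empty bands, so none of the resulting pieces is wild. By Lemma 4, this cuts the horizon into at most $2M$ intervals.

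In each interval, take the non-simple bands as active groups, and merge them into one if (W1) fails. Put all other periods in $F_1$ or $F_0$, according to whether they lie in $S$. The failure of (W1), (W2) or (W3) gives (T1), (T2) or (T3) respectively, so the partition is tame.

This partition is determined by:

- the end points of the intervals, and the decision to merge in each;
- for each interval and colour, the values $\mathrm{lo}$ and $\mathrm{hi}$, and whether the band is simple;
- for each simple band, the set $T$ and the alternative that applies.

There are $n^{O(M\kappa m)}=n^{O(m^{16})}$ choices, and they can be enumerated without knowing $S$. Each partition has at most $2M\kappa+2$ groups. □

## 5 The Formulation Solves the Classes with Bounded Ladders

*Proof of Theorem 1.* Take a cost vector with pattern $\pi$. Among the optimal plans, choose $(x,y)$ first to maximize $\sum C_ty_t$, then to minimize $\sum ty_t$, and then to minimize $\sum tx_t$. Then $y_t=1$ for $t\notin N$, and the set $S=\{t\in N:y_t=1\}$ equals $\{t\in N:x_t>0\}$.

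**Claim 3.** *$S$ is closed in $N$.*

*Proof of Claim 3.* Suppose that $u\in N\setminus S$ dominates $v\in S$. Move the lot and the set-up from $v$ to $u$. The plan stays feasible, its cost does not rise, $\sum C_ty_t$ does not fall, and $\sum ty_t$ falls. This contradicts the choice of the plan. □

Let $[k,l]$ be a regeneration interval, so that $s_{k-1}=s_l=0$ and $s_t>0$ for $k\le t<l$. Write $u\prec v$ if $(p_u,u)$ is lexicographically smaller than $(p_v,v)$. Let $f$ be the $\prec$-largest producing period in $[k,l]$. If nothing is produced, then $k=l$ and we take $f=k$. Put

$$W^*=\{t\in[k,l]\setminus\{f\}:x_t>0\}.$$

The next claim is a form of the regeneration property of Florian and Klein [6].

**Claim 4.** *All lots in $W^*$ are full. A period $u\in[k,l]\setminus N$ belongs to $W^*$ exactly when $u\prec f$.*

*Proof of Claim 4.* It suffices to show that $x_u=C_u$ whenever $u\in[k,l]$, $u\prec f$ and $y_u=1$. If not, a small amount can be moved from $f$ to $u$, because the stocks inside the interval are positive. This lowers the cost, or keeps the cost and lowers $\sum tx_t$. □

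Apply Proposition 1 to $N'=(N\cap[k,l])\setminus\{f\}$, and take a partition in the list that is tame for $S\cap N'$. Add each period $u\ne f$ of $[k,l]\setminus N$ to $F_1$ if $u\prec f$, and to $F_0$ otherwise. Let $\mu$ be the count of $W^*$. This defines a profile.

**Claim 5.** *$C(W^*)=g_l(x_f,\mu)$.*

*Proof of Claim 5.* Let $W$ be any $x_f$-feasible set of count $\mu$. Like $W^*$, it contains $F_1$ and avoids $F_0$. We show, from left to right, that $C(W\cap I)\le C(W^*\cap I)$ for each interval $I$ of the tame partition. We may restrict these intervals to $[k,l]$.

Let $U$ be the union of the active groups in $I$, and put $V=W\cap U$ and $V^*=W^*\cap U$. For $W^*$, the slack in (2) at period $t$ is $s_t$. So the feasibility of $W$ and the inequalities for the earlier intervals give

$$C(V\cap[k,t])\ \ge\ C(V^*\cap[k,t])-s_t\qquad\text{for }t\in I.\tag{5}$$

It suffices to show that $C(V)\le C(V^*)$ for every $V\subseteq U$ that satisfies (5) and has the same count as $V^*$. Suppose that some such $V$ has $C(V)>C(V^*)$.

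*Case (T1).* We use an exchange in the spirit of [11, 13]. Choose $V$ with $|V\cap V^*|$ as large as possible. Let $u=\min(V^*\setminus V)$ and $v=\min(V\setminus V^*)$.

Suppose first that $C_v>C_u$. Since $u$ and $v$ do not conflict, neither cost is higher in $v$. Move the lot of size $C_u$ and its set-up from $u$ to $v$. This is clearly feasible if $v<u$. If $u<v$, then for $u\le t<v$ we have $V\cap[k,t]\subseteq V^*\setminus\{u\}$, so (5) gives $s_t\ge C_u$ and the move is again feasible. The new plan is optimal and has a larger value of $\sum C_ty_t$, a contradiction.

So $C_u\ge C_v$. Let $V'=(V\setminus\{v\})\cup\{u\}$. For $t\ge u$, we have $C(V'\cap[k,t])\ge C(V\cap[k,t])$. For $t<u$, the set $V'$ contains $V^*\cap[k,t]$. Thus $V'$ satisfies (5) and $C(V')>C(V^*)$. This contradicts the choice of $V$.

*Case (T2).* Equal counts give $C(V)=C(V^*)$, a contradiction.

*Case (T3).* Replace the set-ups $V^*$ by $V$. Produce the same total $C(V^*)$ in the periods of $V$, as early as possible. By period $t$ they have produced $\min\{C(V\cap[k,t]),C(V^*)\}$, so (5) shows that the plan is feasible. Its set-up and production costs are unchanged, and $\sum C_ty_t$ is larger. This is a contradiction. □

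Now list the profiles obtained from all $k\le f\le l$, all partitions of Proposition 1 extended as above, and all vectors $\mu$. The list has size $n^{O(m^{16})}$ and depends only on $\pi$.

By Claim 5 and Lemma 1, every regeneration interval of the chosen plan is a path in the network, once idle set-ups of zero cost are removed. So $\min_Qc=\min_Xc$ for every cost vector $c$ with pattern $\pi$. These vectors are dense in $K(\pi)$, and both minima are continuous in $c$, so the equality holds on all of $K(\pi)$.

Lemma 2 gives the required linear program. Every path that carries flow in one of its optimal solutions is an optimal plan. □

*Proof of Theorem 3.* Use the $O(n^4)$ profiles with the single group $[k,l]\setminus\{f\}$. Each contributes $O(n^2)$ arcs. For $(p,q)\in K_C$ with $q>0$ there are no conflicts, so this partition satisfies (T1) and Claims 4 and 5 apply. Lemma 1, continuity and Lemma 2 complete the proof. □

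## 6 Lower Bounds for Classes with Long Ladders

### Homogeneous ladders

A ladder is *homogeneous* if all comparisons of times, capacities and costs among $a_i,b_i,a_j,b_j$ have the same outcomes for every pair $i<j$. These outcomes form its *type*. There are finitely many types.

By Ramsey's theorem, a class with arbitrarily long ladders contains homogeneous ladders of one type and of every length. The same holds for strong ladders. Along a rail of a homogeneous ladder, each of $C,p,q$ is constant or strictly monotone.

**Lemma 5.** *In a homogeneous ladder of length at least three, each $\chi\in\{C,p,q\}$ is of one of three kinds:*

- level: *$\chi$ is constant on the ladder;*
- separated: *all its values on one rail are below all its values on the other;*
- interleaved: *its two values on each rung are below those on the next rung, or those on each rung are above those on the next.*

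*Proof.* Let $\sigma$ and $\sigma'$ be the signs of $\chi(a_i)-\chi(b_j)$ for $i<j$ and for $i>j$. If $\sigma=0$, then $\chi(a_1)=\chi(b_2)=\chi(b_3)=\chi(a_2)$, so $\chi$ is level. The case $\sigma'=0$ is symmetric.

If $\sigma=\sigma'\ne0$, the sign for $i=j$ is also $\sigma$, because $\chi(b_2)$ lies between $\chi(b_1)$ and $\chi(b_3)$. So $\chi$ is separated.

If $\sigma=-\sigma'\ne0$, then $\chi$ is strictly monotone, in the same direction, along $a_1,b_2,a_3$ and along $b_1,a_2,b_3$. So $\chi$ is interleaved. □

### The reduction

We start from subset sum in the following form. We are given positive integers $z_1<\dots<z_m$, with $m$ even, and a target $0<Z<L:=1+\sum_iz_i$. A *solution* is a set $J$ with $z(J)=Z$, and every solution has $|J|=m/2$.

An ordinary instance with positive numbers $e_1,\dots,e_k$ and target $0<E<\Gamma:=1+\sum_je_j$ can be put in this form. Take the numbers $\Gamma3^j$ and $\Gamma3^j+e_j$, and the target $Z=E+\Gamma\sum_j3^j$. Each solution then uses exactly one number of each pair, and the two sets of solutions are affinely equivalent.

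This problem is therefore NP-hard. We also use a result of Avis and Tiwary [2], see also Pokutta and Van Vyve [16]: for infinitely many $k$ there is a subset sum instance with $k$ numbers for which every extended formulation of the convex hull of the solutions has $2^{\Omega(\sqrt k)}$ inequalities.

The instances below have rational quantities and negative unit costs. Rescaling the unit of product and adding a constant to $p$ remove both features without changing the pattern. The next lemma forces one choice from each pair, as in reductions from even-odd partition.

**Lemma 6.** *Let $n=2m$, $1\le C_t\le1+1/m$ and $p_t<0$. Suppose that*

$$q_t+p_tC_t=w_i\quad\text{for } t\in\{2i-1,2i\},\qquad w_1>\dots>w_m>0.$$

*Let $D_{2i}=1$ for $i<m$, let $D_{2m}\ge1$, and let all other demands be zero. Then every plan costs at least $\sum_iw_i$. The plans attaining this bound are exactly the choices of one set-up and one full lot in each pair $\{2i-1,2i\}$ with total size $D_{1n}$.*

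*Proof.* Any $i-1$ periods have total capacity below $i$, for $i\le m$. So every plan has $y_{1,2i}\ge i$. With $w_{m+1}=0$,

$$\sum_t(p_tx_t+q_ty_t)\ \ge\ \sum_t(q_t+p_tC_t)y_t\ =\ \sum_{i=1}^m(w_i-w_{i+1})\,y_{1,2i}\ \ge\ \sum_{i=1}^mw_i .$$

Equality holds exactly when $x_t=C_ty_t$ for all $t$ and $y_{1,2i}=i$ for all $i$. Any such choice with the right total is feasible, since $C_t\ge1$. □

**Proposition 2.** *Let $\mathcal C$ contain arbitrarily long ladders. From $(z,Z)$ one can construct in polynomial time a pattern $\pi\in\mathcal C$ with at most $2m$ periods, capacities ordered exactly as in $\pi$, demands, a cost vector $c\in K(\pi)$ and a lower bound on the cost, such that:*

*i) the plans attaining the bound correspond one-to-one to the solutions $J$.*

*If $\mathcal C$ contains arbitrarily long strong ladders, one can also mark $m$ cost coefficients so that:*

*ii) $c$ stays in $K(\pi)$ under all small changes of the marked coefficients, and on the plans in i) the corresponding variables are an invertible affine function of the incidence vector of $J$.*

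*Proof.* Fix a homogeneous type that occurs in $\mathcal C$ at every length, and take it strong if possible.

**A rail contains a conflict.** Then $C$ and one of the costs are strictly monotone in the same direction along that rail. Let $\pi$ be the pattern of $m$ periods of the rail. We use a single-demand reduction of the classical kind [3, 7].

Take the $z_i$ as capacities, in the required order, and place the whole demand $Z$ in the last period. Put $(p_t,q_t)=(-1,C_t)$ if the cost in question is $q$, and $(p_t,q_t)=(-1/C_t,1)$ if it is $p$. Mark that cost in all periods.

Then $q_t+p_tC_t=0$. So every plan has cost at least $0$, with equality exactly when $x_t=C_ty_t$ for all $t$. Both i) and ii) follow.

**Neither rail contains a conflict.** By (L2), each rail is of one of two kinds. Either it is *rising*, with strictly increasing capacity and non-increasing costs, or it has constant capacity and a strictly decreasing cost. By (L3), at least one rail is rising. Hence an interleaved capacity increases from rung to rung, and an interleaved cost decreases.

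Name the rails so that $C(a_i)<C(b_i)$. By (L1), some cost $\varphi\in\{p,q\}$ has $\varphi(a_i)<\varphi(b_i)$. Let $\psi$ be the other cost.

If $\varphi$ is separated, pass to the rungs $(a_{2i-1},b_{2i})$. They still conflict, and the behaviour along each rail and the kinds in Lemma 5 are unchanged. So they form a homogeneous ladder, strong if the original one was. We may therefore assume that $\psi(b_i)<\psi(a_i)$ whenever $\varphi$ is separated and $\psi$ is interleaved.

Let $\pi$ be the pattern of this ladder at length $m$. With $\varepsilon=1/(40L^4)$, we look for data

$$C_t=1+\varepsilon\hat C_t,\qquad p_t=-1+\varepsilon\hat p_t,\qquad q_t=2+\varepsilon\hat q_t,$$

where $\hat C\ge0$ and

$$\hat C(b_i)=\hat C(a_i)+d_i,\qquad d_i=2L+\beta z_i,\qquad 0<|\beta|\le1 .$$

Note that $L<d_i<3L$, and that

$$q_t+p_tC_t=1+\varepsilon\,(\hat q_t+\hat p_t-\hat C_t+\varepsilon\hat p_t\hat C_t).\tag{6}$$

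The aim is to make (6) equal on the two periods of each rung.

The value $\beta=1$ is available if rail $b$ is rising, and $\beta=-1$ is available if rail $a$ is rising. Indeed, the following choices order the capacities exactly as in $\pi$.

| Capacities | $\hat C(a_i)$ |
|---|---|
| interleaved | $3Li$ |
| separated, $\beta=1$ | $i$ if rail $a$ is rising, otherwise $0$ |
| separated, $\beta=-1$ | $z_i+i$ if rail $b$ is rising, otherwise $z_i$ |

The costs need only lie in $K(\pi)$, so strict cost comparisons may be turned into ties. There are four cases.

*Case 1: $\varphi$ is interleaved.* Take any available $\beta$. Put $\hat\psi=0$, $\hat\varphi(a_i)=-3Li$ and $\hat\varphi(b_i)=-3Li+d_i$. Mark the coefficients $\varphi(b_i)$.

*Case 2: $\varphi$ is separated and $\psi$ is interleaved.* Take any available $\beta$. Put $\hat\varphi(a_i)=-3L$, $\hat\varphi(b_i)=0$, $\hat\psi(a_i)=-3Li$ and $\hat\psi(b_i)=-3L(i+1)+d_i$. Mark the coefficients $\psi(b_i)$.

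In the remaining cases, $\varphi$ is separated and $\psi$ is separated or level. Let $\sigma\in\{-1,0,1\}$ be the sign of $\psi(b_i)-\psi(a_i)$, and start from

$$\hat\varphi(a_i)=-(2-\sigma)L,\qquad \hat\psi(a_i)=-\sigma L,\qquad \hat\varphi(b_i)=\hat\psi(b_i)=0.\tag{7}$$

*Case 3: some cost $\chi$ decreases strictly along one rail, and the other rail is rising.* Subtract $z_i$ from $\hat\chi$ in the $i$th period of the first of these rails, and mark those coefficients. Take $\beta=1$ if that rail is $a$, and $\beta=-1$ if it is $b$. The cost $\chi$ remains separated, since $z_i<L$.

In Cases 1–3, all the offsets are integers of absolute value at most $3L^2$, and $\hat q_t+\hat p_t-\hat C_t$ is equal on the two periods of each rung. So the two values of the bracket in (6) differ by at most $18L^4\varepsilon<1/2$.

The bracket is affine in the marked offset, with slope $1$ or $1+\varepsilon\hat C_t\ge1$. Changing that offset by less than $1/2$ therefore makes the two values equal. Each marked offset differed by at least $1$ from all other offsets of the same cost, so every comparison is preserved. Further small changes of the marked coefficients also stay in $K(\pi)$.

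*Case 4: none of the above.* One rail is rising. As Case 3 does not apply, the other has no strictly decreasing cost, so it is rising too. By the same argument, the first has no strictly decreasing cost either. Thus both costs are constant along both rails, and the ladder is not strong. By (L4), $p$ is not level.

Keep the costs (7), and let $\Delta=-\hat p(a_i)$, so that $0<|\Delta|\le3L$. Put $\gamma=1$ if $C$ is separated, and $\gamma=3L$ if it is interleaved. Take

$$\hat C(a_i)=\gamma z_i,\qquad \beta=\varepsilon\Delta\gamma .$$

Then $0<|\beta|<1$ and $\hat C(b_i)=2L+\gamma(1+\varepsilon\Delta)z_i$, so the capacities are ordered as in $\pi$. The two brackets in (6) differ by $2L-d_i+\varepsilon\Delta\gamma z_i=0$.

In all four cases, let $w_i>0$ be the common value of (6) on rung $i$. Along a rising rail, the capacity increases strictly, the costs do not increase, and $p<0$. Hence $w_1>\dots>w_m$. Apply Lemma 6 with total demand

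$$D_{1n}=\sum_iC(a_i)+\varepsilon(mL+\beta Z).$$

The instance is feasible, because $0<mL+\beta Z<\sum_id_i$. Choosing $b_i$ for $i\in J$, and $a_i$ otherwise, gives the right total exactly when

$$2L\,(|J|-m/2)=\beta\,(Z-z(J)).$$

The right-hand side has absolute value below $L$. So this equation says that $|J|=m/2$ and $z(J)=Z$, which proves i).

In Cases 1–3, the marked variables are the $y_t$, or the $x_t=C_ty_t$, of one rail. This proves ii). □

*Proof of Theorem 2.* i) Let $c$ be as in Proposition 2, and let $c^\circ$ be a cost vector with pattern $\pi$ and entries in $\{1,\dots,n\}$. For every $\eta>0$, the instance with costs $c+\eta c^\circ$ has pattern exactly $\pi$.

The vertices of $\mathrm{conv}(X)$ have polynomial encoding length. So for a sufficiently small $\eta$ of polynomial encoding length, the optimal value for $c+\eta c^\circ$ determines the optimal value for $c$. It therefore decides the subset sum instance.

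ii) Apply Proposition 2 to the instances of [2]. Let $R$ be the feasible region of a linear program exact on $K(\pi)$, and let $c'$ be supported on the marked coefficients. For small $\theta\ge0$, the minima of $c+\theta c'$ over $R$ and over $\mathrm{conv}(X)$ agree.

Taking right derivatives at $\theta=0$ shows that $c'$ has the same minimum over the $c$-optimal faces of these two polyhedra. As $c'$ is arbitrary, the two faces have the same projection on the marked variables. So a face of $R$ is an extended formulation of the convex hull of the subset sum solutions, and $R$ has $2^{\Omega(\sqrt n)}$ inequalities. □

**Remark 1.** The word "strong" cannot be dropped from Theorem 2 ii). Suppose that $(p_t,q_t)$ takes only two values. This class has arbitrarily long ladders of the kind in Case 4, so it is NP-hard.

For each pair of set-up counts in the two sorts of period, keep a plan that minimizes, and a plan that maximizes, production in the first sort. These $O(n^2)$ plans include an optimum for every cost in $K(\pi)$, so Lemma 2 gives a compact exact program. Such a program exists, but it cannot be found in polynomial time unless P = NP.

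**Remark 2.** Suppose that $\mathcal C$ is defined by forbidding patterns with at most $k\ge3$ periods. By Lemma 5, a homogeneous ladder of length $k$ can be prolonged indefinitely with the same type, and this creates no new pattern on at most $k$ periods. So $\mathcal C$ has arbitrarily long ladders exactly when it contains a homogeneous ladder of length $k$. This is a finite test.

## 7 The Classification with Backlogging

*Proof of Theorem 4.* **Bounded spread sets.** Suppose that no spread set has size $m$. Pairwise conflicting periods form a spread set, so the colouring of Section 4 has at most $m^2$ colours. Choose an optimal plan as in Section 5. Claim 3 still holds, because producing earlier does not increase any backlog.

If one colour had steep bands in $m$ disjoint intervals, then (4) would give $m$ periods with capacities increasing strictly in time. These form a spread set. So, as in Proposition 1, the horizon can be cut into $O(m^3)$ intervals without steep bands.

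We can therefore list polynomially many partitions, one of which consists of $F_1\subseteq S$, a group $F_0$ disjoint from $S$, and $O(m^5)$ groups of constant capacity.

Between consecutive zeros $s_{k-1}=s_l=0$, the cost is linear under small shifts of production. So at most one lot of the chosen plan in $[k,l]$ is positive without being full. For $t\in[k,l]$ it follows that

$$x_{1t}=D_{1,k-1}+C(S\cap[k,t])\qquad\text{or}\qquad x_{1t}=D_{1l}-C(S\cap[t+1,l]).$$

Each right-hand side is determined by $k,t,l$, the partition and a count vector. This leaves polynomially many candidates for each $x_{1t}$, and a shortest path through them solves the problem.

**Unbounded spread sets.** By Ramsey's theorem, $\mathcal C$ contains spread patterns of one type and of every length, in which $C$ is strictly monotone in time and each cost is constant or strictly monotone. If $C$ decreases, the periods conflict pairwise. The single-demand reduction of Proposition 2 then applies, as it allows no backlog.

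Suppose that $C$ increases. Constant costs lie in $K(\pi)$, so by the perturbation used for Theorem 2 it suffices to prove hardness for them. Given $(z,Z)$, let $\Lambda=2mL^2$, $p=0$ and $q=L$. For $1\le i\le m$, put

$$C_{2i-1}=D_{2i-1}=\Lambda+iL,\qquad C_{2i}=C_{2i-1}+z_i,\qquad \rho_{2i-1}=z_i/\Lambda,\qquad \rho_{2i}=L .$$

Let $D_{2m}=Z$, and let the other even demands be zero. We show that the optimal cost is below $mL+Z+1$ exactly when a solution $J$ exists.

Given $J$, make a full lot in period $2i$ for $i\in J$, and in period $2i-1$ otherwise. Backlog occurs only in the periods $2i-1$ with $i\in J$, and it is at most $\Lambda+mL$. The cost is at most $mL+Z(1+mL/\Lambda)<mL+Z+1$.

Conversely, suppose that the optimal cost is below $mL+Z+1\le(m+1)L$. For fixed $y$ the problem is a network flow problem, so there is an integral optimal plan. For $i\le m$, any $i-1$ periods have total capacity below $i\Lambda$. So this plan has exactly $m$ set-ups and no backlog in even periods, and hence $y_{1,2i}\ge i$ for all $i$.

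If one of these inequalities were strict, then $\sum_ii\,(y_{2i-1}+y_{2i})\le\sum_ii-1$. The total capacity set up would be at most $\sum_iD_{2i-1}-L+\sum_iz_i$, which is too small. So there is exactly one set-up in each pair, and $J=\{i:y_{2i}=1\}$ has $z(J)\ge Z$.

For $i\in J$, the backlog in period $2i-1$ is at least $\Lambda$. The cost is therefore at least $mL+z(J)$, which gives $z(J)=Z$. □

## 8 Conclusion

Unless P = NP, three properties of an ordinal class coincide: its ladders have bounded length, it is solvable in polynomial time, and an exact linear program for it can be constructed in polynomial time.

Theorem 4 also limits the extensions envisaged in [15]. With time-dependent backlogging penalties, increasing capacities give an NP-hard problem even when the set-up and unit costs are constant.

With constant $p$, read $C_t$ as a processing time, $q_t$ as a weight, and $y_t=1$ as a late job. Theorems 1 and 2 then classify the weighted number of late jobs problem under order conditions on jobs listed by due date. Heeger and Hermelin [8] show that this problem is W[1]-hard in the number of distinct processing times. By Example 1 a), the exponent of any algorithm for ladders shorter than $m$ must therefore grow with $m$, unless FPT = W[1]. We have not tried to optimize our exponent $O(m^{16})$.

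The formulations given here are far larger than the $O(n^2)$ mixing formulation of [15] for its own class, and we have not tested them numerically. For computation, the most useful next step would be a formulation of comparable size for the conflict-free cone $K_C$.
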